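# Robust Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Halpern showed that the probabilistic dependency graph (PDG) of a Bayesian network specifies the network's distribution for all confidences $\beta$ and every trade-off parameter $\gamma>0$. Their translation of factor graphs is guaranteed to be correct only at one matched value of $\gamma$. We extend the Bayesian network guarantee to all factor graphs. Every factor graph of size $S$, with arbitrary nonnegative real entries, is exactly a marginal of a consistent PDG of size $O(S^3\log S)$ whose optimal distribution depends on neither $\beta$ nor $\gamma$. The size is $O(S\log S)$ when the entries have bounded ratios. Consequently, the weights of any PDG can be eliminated at polynomial cost in size. We also determine exactly which PDGs satisfy the guarantee. Our translation uses hidden variables, and we prove that they are needed: without them, being correct at just two values of $\gamma$ requires size exponential in the treewidth, for almost all choices of factors.

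## 1 Introduction

A PDG is a collection of conditional probability distributions (cpds) attached to the edges of a graph. To get a joint distribution from it, one minimizes a score that involves edge weights $\alpha,\beta$ and a parameter $\gamma$. How much of the expressive power of PDGs depends on tuning these numbers?

Richardson and Halpern (2021), henceforth RH, prove in their Theorem 4.1 that a Bayesian network (BN) needs no tuning. With the default $\alpha=\mathbf 1$, its PDG has the right optimum for all $\beta>0$ and all $\gamma>0$. We call a PDG with this invariance *robust*. For factor graphs, their Theorems 4.2–4.5 require $\beta=\gamma\alpha$. In this paper we remove that difference. Three examples show what is involved.

**Example 1 (counting).** A factor graph on one binary variable $X$ has two copies of the factor $(.7,.3)$, so it gives $x_1$ probability $49/58$. The RH translation agrees at $\gamma=1$, but gives $.7$ in the limit $\gamma\to0$. Instead, introduce hidden variables $U_1,U_2\in\{1,\dots,7\}$, and use deterministic edges to require $U_i\le3$ when $X=x_2$. There are $49+9$ admissible worlds. Whatever the weights, the optimum is uniform on them, and its marginal is correct. This device yields only rational probabilities, so real entries will need more. □

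**Example 2 (a robust cycle).** Take bits $A,B,C$, and define
$$I_A=\neg B\wedge C,\qquad I_B=\neg C\wedge A,\qquad I_C=\neg A\wedge B$$
by deterministic edges. Put arbitrary cpds on $I_A\to A$, $I_B\to B$ and $I_C\to C$. This wiring is a well-known process without causal order, due to Araújo, Feix, Baumeler and Wolf (see Baumeler and Wolf 2016). Each bit depends on the other two, yet the PDG turns out to be robust. □

**Example 3 (a grid).** Consider binary variables on a $k\times k$ grid, with pairwise factors whose entries are drawn independently and uniformly from $[1,2]$. We could triangulate the grid and apply the BN theorem, at exponential cost. If every added variable must be a function of the original ones, as in the RH translations, that cost is unavoidable: with probability one, a robust PDG needs at least $2^{k+1}$ cpd entries. With hidden variables, size $O(k^2\log k)$ suffices. □

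We first characterize robustness (Theorem 3.1). We then give the translation, which is our main result (Theorem 4.2), and the lower bound (Theorem 4.5). Proofs are in the appendix.

## 2 Syntax

**Definition 2.1 (RH).** An *unweighted PDG* $\mathcal N$ is a finite directed multigraph. Each node $X$ is a variable with a finite nonempty set $\mathcal V(X)$ of values, and each edge $L:X\to Y$ carries a cpd $p_L(Y\mid X)$. A *PDG* $\mathcal M=(\mathcal N,\alpha,\beta)$ also has weights $\alpha_L\ge0$ and $\beta_L>0$. □

The *size* of a PDG is $\sum_X|\mathcal V(X)|+\sum_{L:X\to Y}|\mathcal V(X)||\mathcal V(Y)|$. As in RH, an unconditional distribution is an edge out of the one-valued variable $\mathbb 1$. An edge with several sources or targets is shorthand for one that uses product variables, with deterministic projections onto their components.

A *world* $w$ is a setting of all the variables. For a family $q=(q_L)$ of cpds on the edges, write
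$$q_L(w)=q_L(w_Y\mid w_X),\qquad q(w)=\prod_Lq_L(w),\qquad Z(q)=\sum_wq(w).$$
Let $W=\{w:p(w)>0\}$. We assume throughout that $W\neq\emptyset$, since otherwise every distribution has infinite score. Put $\Pr_{\mathcal N}=p/Z(p)$. We say that $\mathcal N$ *represents* a distribution $P$ on some of its variables if $P$ is the marginal of $\Pr_{\mathcal N}$ on them.

**Definition 2.2.** A *selection* $f$ picks, for every edge $L:X\to Y$ and every $x\in\mathcal V(X)$, a value $f_L(x)$ with $p_L(f_L(x)\mid x)>0$. A *solution* of $f$ is a world with $w_Y=f_L(w_X)$ for all $L$. We call $\mathcal N$ *balanced* if all selections have the same number $K\ge1$ of solutions. □

With $K=1$, this is essentially the logical consistency condition of Baumeler and Wolf (2016). Our translation depends on allowing $K$ to be exponentially large.

**Definition 2.3.** A pair $(x,y)$ is *live* for $L:X\to Y$ if it equals $(w_X,w_Y)$ for some $w\in W$. In that case $x$ is also called live. For live $x$, let
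$$c_L(x)=\sum_{y:\,(x,y)\text{ live}}p_L(y\mid x).$$
The *pruning* $\mathcal N^\circ$, with cpds $p^\circ$, is obtained by setting the non-live entries of each live row to zero and dividing that row by $c_L(x)$. Other rows are unchanged. □

Pruning does not change $W$.

## 3 Semantics

For a distribution $\mu$ on worlds, write $\mu_L(w)=\mu(w_Y\mid w_X)$ and $D_L(\mu)=\mathbb E_\mu\log\frac{\mu_L(w)}{p_L(w)}\ge0$. RH define
$$\mathit{Inc}(\mu)=\sum_L\beta_LD_L(\mu),\qquad \mathit{IDef}(\mu)=\sum_{L:X\to Y}\alpha_L\mathrm H_\mu(Y\mid X)-\mathrm H(\mu),$$
and the score $[\![\mathcal M]\!]_\gamma=\mathit{Inc}+\gamma\,\mathit{IDef}$. The score is finite exactly on the set $\Delta W$ of distributions supported in $W$. Its set of minimizers is $[\![\mathcal M]\!]^*_\gamma$, and $[\![\mathcal M]\!]^*$ denotes their limit as $\gamma\to0$. The PDG is *consistent* if $\mathit{Inc}(\mu)=0$ for some $\mu$.

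When $\beta=\gamma\alpha$, the score is $\gamma\,\mathbb E_\mu\log\big(\mu(w)/\prod_Lp_L(w)^{\alpha_L}\big)$. As RH observe, the unique optimum is then
$$\mu(w)\propto\prod_Lp_L(w)^{\alpha_L}.\tag{1}$$

**Definition 3.1.** $\mathcal N$ is *robust* if there is a distribution $\mu$ such that $[\![(\mathcal N,\mathbf 1,\beta)]\!]^*_\gamma=\{\mu\}$ for all $\beta>0$ and $\gamma>0$. It is *fully robust* if the same $\mu$ is the unique optimum for all $\alpha\ge0$ as well. □

By (1), this $\mu$ must be $\Pr_{\mathcal N}$. It is also the limit as $\gamma\to0$. Although the score is generally not convex, robustness has an exact description in terms of counting.

**Theorem 3.1.** *$\mathcal N$ is robust and consistent if and only if it is balanced. More generally, $\mathcal N$ is robust if and only if $\mathcal N^\circ$ is balanced and each $c_L$ is constant on live values.*

In particular, a balanced PDG stays robust under any change to its cpds that preserves their supports.

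The closest earlier work concerns neighboring questions. Richardson, Halpern and De Sa (2023) note that $\gamma$ is irrelevant when one distribution fits both the cpds and the structure perfectly. Richardson, Peters and Halpern (2024) connect $\mathit{IDef}$ with systems of random equations, one for each edge. Theorem 3.1 uses such equations to decide when all parts of the score have a common minimizer.

## 4 Relationships to Other Graphical Models

### 4.1 Bayesian Networks

In the PDG of a BN, a selection makes each variable a function of its parents. By acyclicity it has exactly one solution, so Theorem 3.1 contains RH's Theorem 4.1. Example 2 also has $K=1$, as we check in the appendix. Its deterministic edges are essential, because with positive cpds the BN theorem has a converse.

**Proposition 4.1.** *Let $\mathcal N$ be given by hyperedges $S_a\to T_a$ with strictly positive cpds, where $T_a\ne\emptyset$, $S_a\cap T_a=\emptyset$, and every underlying variable has at least two values. Then $\mathcal N$ is robust if and only if the sets $T_a$ are pairwise disjoint and the hyperedges form no directed cycle.*

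In that case $\mathcal N$ is a BN on the blocks $T_a$, in which the untargeted variables are uniform roots.

### 4.2 Factor Graphs

A factor graph $\Phi$ has variables $X_1,\dots,X_n$ and factors $\phi_J:\mathcal V(X_J)\to\mathbb R_{\ge0}$ whose product is not identically zero. It specifies $\Pr_\Phi(x)\propto\prod_J\phi_J(x_J)$. Its size is $S=\sum_i|\mathcal V(X_i)|+\sum_J|\mathcal V(X_J)|$, which we take to be at least 2. Weighted factor graphs are included, since exponents can be absorbed into the factors.

**Theorem 4.2.** *For every factor graph $\Phi$ there is a consistent unweighted PDG $\mathcal N$ such that, for all $\beta>0$ and all $\gamma>0$,*
$$[\![(\mathcal N,\mathbf 1,\beta)]\!]^*_\gamma=\{\Pr\nolimits_{\mathcal N}\},$$
*and the marginal of $\Pr_{\mathcal N}$ on $X_1,\dots,X_n$ is exactly $\Pr_\Phi$. Every added variable has at most four values. Each of the following bounds can be achieved.*

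*(a) The size is $O(S^3\log S)$, whatever the entries of $\Phi$.*

*(b) The size is $O(S\log(SR))$, if any two nonzero entries of the same factor have ratio at most $R\ge1$.*

*(c) The size is $O(b+S\log S)$, if the entries are rational with total bit length $b$. Here $\mathcal N$ is fully robust, and can be constructed in time polynomial in $b+S$.*

Part (c) is Example 1 in general form. Replacing weights by counts is an old idea, used in auxiliary-variable sampling (Edwards and Sokal 1988) and in weighted model counting (Chakraborty et al. 2015).

For real entries, the obvious approach is to toss biased coins and condition on their outcomes. This fails, because the number of solutions then depends on the coins, which Theorem 3.1 forbids. We use counting for a rational approximation and then remove the error exactly, using coins that are never conditioned on. For (a), we first rewrite the factors so that their magnitudes do not affect the size.

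Another natural candidate is the dependency network of a positive $\Pr_\Phi$ (Heckerman et al. 2000). Its cpds determine $\Pr_\Phi$, so its PDG is correct at $\gamma=0$. However, on large grids as in Example 3, Theorem 4.5 below shows that with $\alpha=\mathbf 1$ it is almost surely wrong at every $\gamma>0$.

### 4.3 Arbitrary Weights

RH point out that their BN theorem relies on $\alpha=\mathbf 1$. Part (c) gives a counterpart that holds for all $\alpha$, and its rationality hypothesis is necessary.

**Proposition 4.3.** *A distribution is represented by a fully robust PDG if and only if all its probabilities are rational.*

Part (a) has a further consequence. Since its bound does not depend on the entries, it survives taking limits, and we can eliminate the weights of an arbitrary PDG.

**Theorem 4.4.** *Let $\mathcal M$ be a PDG of size $s\ge2$, with arbitrary weights and possibly inconsistent. Suppose that $\mu\in[\![\mathcal M]\!]^*_\gamma$ for some $\gamma>0$, or that $\mu=[\![\mathcal M]\!]^*$. Then $\mu$ is represented by a consistent robust PDG of size $O(s^3\log s)$.*

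### 4.4 Translations Without Hidden Variables

The variables added by the RH translations are functions of the original ones. We now show that no small translation of this kind can be robust.

Fix variables $X_1,\dots,X_n$ with $d\ge2$ values each, and a family of nonempty factor scopes that covers them. Let $G$ be the graph joining two variables when they share a scope, and let $t$ be its treewidth. A vector $\theta$ of positive factor entries determines a distribution $\Pr_\theta$.

**Theorem 4.5.** *The following holds for Lebesgue-almost every $\theta$. Let $\mathcal M$ be a PDG with rational $\alpha$ (for instance, $\alpha=\mathbf 1$), and let $\mu\in[\![\mathcal M]\!]^*_\gamma\cap[\![\mathcal M]\!]^*_{\gamma'}$ for two distinct $\gamma,\gamma'\ge0$. Suppose that $\mu$ has marginal $\Pr_\theta$, and that on the support of $\mu$ every variable is a function of $X_1,\dots,X_n$. Then $\mathcal M$ has at least $d^{\,t+1}$ nonzero cpd entries.*

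Here $\mathcal M$ may depend on $\theta$ in any way, and no complexity assumption is used. The exponent is sharp. Triangulating $G$ gives a BN for $\Pr_\theta$ with at most $t$ parents per node, whose PDG has size $O(n(t+1)d^{\,t+1})$.

The final covering step of the proof resembles treewidth lower bounds in knowledge compilation (Amarilli et al. 2020). Since a PDG may be cyclic and need not be decomposable, we obtain the cover by factoring polynomials.

## 5 Discussion

We now know how far the guarantee of the BN theorem extends.

- Among consistent PDGs, it holds exactly for the balanced ones. With positive cpds on hyperedges, these are just BNs.
- With hidden variables, it extends at polynomial cost to every factor graph, and to every distribution that a PDG specifies at $\gamma>0$ or in the limit.
- Without hidden variables, the cost for generic factors is exponential in the treewidth.

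Parts (a) and (b) of Theorem 4.2 bound size only. Some of their coin biases depend on partition functions, so they do not give efficient algorithms, and neither does Theorem 4.4. Part (c) is efficient. We leave open whether the bound in (a) can be made nearly linear.

## A Proofs

We use the following calculation repeatedly. If $\mu$ has support $U\subseteq W$, then all terms of the score are smooth on $\Delta U$ near $\mu$. Up to additive constants independent of $w\in U$,
$$\frac{\partial D_L}{\partial\mu(w)}=\log\frac{\mu_L(w)}{p_L(w)},\qquad \frac{\partial\mathit{IDef}}{\partial\mu(w)}=\log\mu(w)-\sum_L\alpha_L\log\mu_L(w).\tag{2}$$
If $\mu$ minimizes a linear combination of these functions over $\Delta U$, then the gradient of that combination is constant on $U$.

### A.1 Characterizing Robustness

Write $q\ll p$ if each row of each $q_L$ is supported within the corresponding row of $p_L$. For such $q$, draw the values $f_L(x)\sim q_L(\cdot\mid x)$ independently. The result is a selection, and a world $w$ solves it with probability $q(w)$. Writing $\mathrm{Sol}(f)$ for the set of solutions, we get
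$$Z(q)=\mathbb E_{f\sim q}\,|\mathrm{Sol}(f)|.\tag{3}$$
Ferradini, Gitton and Vilasini (2025) use the same identity for cyclic causal models.

**Proof of Theorem 3.1.** Throughout, $\alpha=\mathbf 1$.

*Balanced implies consistent.* By (3), $Z(q)=K$ for all $q\ll p$. Fix $L:X\to Y$ and $x$, and let
$$z_y=\sum_{w:\,w_X=x,\ w_Y=y}\ \prod_{L'\ne L}p_{L'}(w).$$
Replace the row $p_L(\cdot\mid x)$ by the point mass at some $y$ in its support. The resulting value of $Z$ is $z_y$ plus a term independent of $y$, and it equals $K$. So $z_y$ is constant on the support of the row. Since $\Pr_{\mathcal N}(x,y)=p_L(y\mid x)z_y/K$, we get $\Pr_{\mathcal N}(y\mid x)=p_L(y\mid x)$ whenever $\Pr_{\mathcal N}(x)>0$. Thus $\mathit{Inc}(\Pr_{\mathcal N})=0$.

*Balanced implies robust.* Given $\mu\in\Delta W$, let $q_L(\cdot\mid x)$ be $\mu(Y\mid x)$ if $\mu(x)>0$, and $p_L(\cdot\mid x)$ otherwise. Then $q\ll p$, so $q/K$ is a probability distribution on worlds. Since $\mathit{IDef}(\mu)=\mathbb E_\mu\log(\mu(w)/q(w))$,
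$$[\![\mathcal M]\!]_\gamma(\mu)=\mathit{Inc}(\mu)+\gamma\,\mathrm{KL}(\mu\,\|\,q/K)-\gamma\log K.$$
The first two terms are nonnegative. If both vanish, then $q_L=p_L$ for all $L$, and $\mu=p/K$. By the previous paragraph, both do vanish at $p/K$. So $\Pr_{\mathcal N}$ is the unique optimum.

*The general condition implies robustness.* If each $c_L$ is constant, then on $\Delta W$ the scores of $\mathcal N$ and $\mathcal N^\circ$ differ by the constant $-\sum_L\beta_L\log c_L$. Both are infinite elsewhere. So if $\mathcal N^\circ$ is balanced, $\mathcal N$ is robust.

*Robustness implies the general condition.* The common optimum $\mu=\Pr_{\mathcal N}$ has support $W$. Let all but one of the coefficients $\beta_L,\gamma$ tend to zero. This shows that $\mu$ minimizes each $D_L$, and also $\mathit{IDef}$, over $\Delta W$.

By (2), for each $L$ the ratio $p_L(y\mid x)/\mu(y\mid x)$ has the same value at all live pairs. Summing over live $y$ identifies this value with $c_L(x)$. Hence $c_L$ is constant, and $\mu_L=p^\circ_L$ on $W$. It follows that $\mu=p^\circ/Z(p^\circ)$, and so
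$$\mathit{IDef}(\mu)=-\log Z(p^\circ).$$

Let $f$ be a selection of $\mathcal N^\circ$. Its solutions lie in $W$. If there are any, the uniform distribution on them has $\mathit{IDef}=-\log|\mathrm{Sol}(f)|$, because all the conditional entropies vanish. By minimality of $\mu$,
$$|\mathrm{Sol}(f)|\le Z(p^\circ)\quad\text{for every }f.$$
But by (3), $Z(p^\circ)$ is an average of these numbers in which every selection has positive weight. So equality always holds, and $\mathcal N^\circ$ is balanced.

Finally, suppose that $\mathcal N$ is also consistent. Then the minimum $D_L(\mu)=-\log c_L$ is zero for every $L$. Hence $\mathcal N^\circ=\mathcal N$, and $\mathcal N$ is balanced. ∎

### A.2 Bayesian Networks and Cycles

**Proof of Proposition 4.1.** By positivity and $S_a\cap T_a=\emptyset$, every nonzero cpd entry is live. So robustness is equivalent to balance. A selection is an arbitrary family of functions $f_a:\mathcal V(S_a)\to\mathcal V(T_a)$. Its solutions correspond to the settings of the underlying variables with $x_{T_a}=f_a(x_{S_a})$ for all $a$. Let $K_0$ be the number of settings of the untargeted variables.

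If the targets are disjoint and there is no cycle, each of these $K_0$ settings extends to exactly one solution. So $\mathcal N$ is balanced.

If two targets overlap, constant functions that disagree on the overlap have no solution. So $\mathcal N$ is not balanced.

Suppose that the targets are disjoint and that distinct hyperedges $a_1,\dots,a_k$ form a cycle. Choose $V_i\in T_{a_i}\cap S_{a_{i+1}}$, with indices modulo $k$, and name two values of each variable 0 and 1. Constant functions have $K_0$ solutions. Now let $f_{a_{i+1}}$ set $V_{i+1}$ to 1 if $V_i=1$ and to 0 otherwise, and set all other targets to 0. This selection has $2K_0$ solutions, so again $\mathcal N$ is not balanced. ∎

**Verification of Example 2.** Fix a selection, and let $(a,b,c)=(f_A(0),f_B(0),f_C(0))$. In any solution, at most one of $I_A,I_B,I_C$ equals 1, and these three bits determine the solution. A solution with all three zero exists exactly when $a=b=c$. A solution with $I_A=1$ exists exactly when $(b,c)=(0,1)$. The corresponding conditions for $I_B$ and $I_C$ are $(c,a)=(0,1)$ and $(a,b)=(0,1)$. These four conditions partition $\{0,1\}^3$, so $K=1$. ∎

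### A.3 The Translation

Encode the values of $X_i$ using $\lceil\log_2|\mathcal V(X_i)|\rceil$ bits. A setting of $X_1,\dots,X_n$ then has a code of length $\ell\le S$. Circuits are Boolean with fan-in at most two, and their size counts inputs, gates and outputs. *Coins* are independent bits with arbitrary real biases.

A *sampler* consists of coins $c$, a satisfiable *test* circuit $T(u)$ that does not read the coins, and a circuit $O(c,u)$ that outputs a valid code whenever $T(u)=1$. Its *law* is that of $O(c,u)$, where $u$ is uniform on $T^{-1}(1)$ and independent of $c$.

**Lemma A.1.** *The law of a sampler of size $r$ is represented by a balanced PDG of size $O(r+S\log S)$, whose added variables have at most four values. If there are no coins, all its cpds are deterministic.*

*Proof.* Create a binary variable for each input and each gate, and add the following edges.

- Each coin gets an edge from $\mathbb 1$ that carries its bias.
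- Each gate gets a deterministic edge from its inputs, through a product variable if there are two.
- The output of $T$ gets an edge from $\mathbb 1$ that carries the point mass at 1.
- Each $X_i$ has a deterministic edge to each output bit of $O$ that encodes it, specifying that bit of its code.

A selection is just a coin outcome $c$ of positive probability. Its solutions are in bijection with $T^{-1}(1)$, since $c$ and $u$ determine all gates, product variables and $X_i$. So the PDG is balanced, with $K=|T^{-1}(1)|$. The world determined by $(c,u)$ has probability $\Pr(c)/K$, as required. ∎

A *product form* with $m\ge1$ terms is a circuit that computes, from $x\in\{0,1\}^\ell$, bits $b_1(x),\dots,b_m(x)$ and the indicator of a set $\Omega$ of valid codes. For $\tau\in\mathbb R_{\ge0}^m$, put
$$g_\tau(x)=1_\Omega(x)\prod_{j:\,b_j(x)=1}\tau_j,\qquad Z_\tau=\sum_xg_\tau(x),\qquad P_\tau=g_\tau/Z_\tau\quad(\text{if }Z_\tau>0).$$

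The factor graph has a product form of size $O(S)$ with $P_\tau=\Pr_\Phi$. Take one term for each nonzero entry $\tau_j=\phi_J(z)$, with $b_j(x)=1[x_J=z]$. Let $\Omega$ consist of the valid codes that meet no zero entry. To check the size, note that a decoder computes all indicators $1[x_i=v]$ with $O(|\mathcal V(X_i)|)$ gates. The indicators for a scope $J$ then take $O(|\mathcal V(X_J)|)$ gates, by adding one variable at a time and skipping one-valued variables. Here and below, if a form has no terms, we add one with $b_1\equiv0$ and $\tau_1=1$.

**Lemma A.2.** *Take a product form of size $r$ with $Z_\tau>0$. Suppose that $\tau_j=a_j/a'_j$, where $a_j\ge0$ and $a'_j\ge1$ are integers with at most $k_j$ bits. There is a test of size $O(r+\sum_jk_j)$ such that the $x$-part of a uniform satisfying assignment has law $P_\tau$.*

*Proof.* The inputs are $x$ and nonnegative $k_j$-bit integers $u_j$. Test that $x\in\Omega$, that $u_j<a_j$ when $b_j(x)=1$, and that $u_j<a'_j$ when $b_j(x)=0$. Each $x$ has $g_\tau(x)\prod_ja'_j$ satisfying extensions. ∎

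**Lemma A.3.** *Take a product form of size $r$ with $m$ terms. Let $\sigma\le\sigma'$ in $[0,1]^m$ and $\lambda\ge0$ satisfy $\lambda m(\sigma'_j-\sigma_j)\le1$ for all $j$. There is a circuit of size $O(r)$, using coins, that accepts each $x$ with probability $\lambda\,(g_{\sigma'}(x)-g_\sigma(x))$.*

*Proof.* Reject if $x\notin\Omega$. Otherwise, with $I=\{j:b_j(x)=1\}$, telescoping gives
$$\lambda\,(g_{\sigma'}(x)-g_\sigma(x))=\frac1m\sum_{j\in I}\lambda m(\sigma'_j-\sigma_j)\prod_{i\in I,\,i<j}\sigma_i\prod_{i\in I,\,i>j}\sigma'_i.$$
Choose $j$ uniformly, as the position of the first head among coins with biases $\frac1m,\frac1{m-1},\dots,1$. For each $i$, toss three more coins, with biases $\sigma_i$, $\lambda m(\sigma'_i-\sigma_i)$ and $\sigma'_i$. Consult the first if $i<j$, the second if $i=j$, and the third if $i>j$. Accept if $j\in I$ and the consulted coin is heads for every $i\in I$. Using prefix disjunctions, this takes $O(m)$ additional gates. ∎

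The next lemma removes the dependence on magnitudes. Its use of short integer vectors that preserve the signs of given linear forms is in the spirit of Frank and Tardos (1987).

**Lemma A.4.** *$\Pr_\Phi=P_\tau$ for a product form with $O(S^2\log S)$ terms and size $O(S^3\log S)$, in which all $\tau_j\in(0,1]$, and some $x^*\in\Omega$ has $b_j(x^*)=0$ for all $j$.*

*Proof.* Scale each factor to have maximum 1. Start from the product form of size $O(S)$, which has $m\le S$ terms. Let $v_j=-\log\tau_j\ge0$, and let $x^*$ maximize $g_\tau$. Then $v$ lies in the cone
$$\{u\in\mathbb R^m_{\ge0}:\ u\cdot(b(x)-b(x^*))\ge0\text{ for all }x\in\Omega\}.$$
This cone is pointed, and its defining inequalities have coefficients in $\{-1,0,1\}$. Each extreme ray is determined by $m-1$ independent tight inequalities. By Cramer's rule, it contains a nonzero integer vector with entries at most $(m-1)!$. By Carathéodory's theorem, $v=\sum_i\eta_iu^{(i)}$ for at most $m$ such vectors, with $\eta_i\ge0$.

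For $x\in\Omega$, the number $e_i(x)=u^{(i)}\cdot(b(x)-b(x^*))$ is an integer in $[0,m!]$. Let $e_{ik}(x)$ be its binary digits. Then
$$\frac{g_\tau(x)}{g_\tau(x^*)}=\exp\Big(-\sum_i\eta_ie_i(x)\Big)=\prod_{i,k:\ e_{ik}(x)=1}\exp(-\eta_i2^k).$$
Take the $e_{ik}$ as the new bits and $\exp(-\eta_i2^k)$ as their weights. There are $O(S^2\log S)$ of these bits, and all vanish at $x^*$. Computing them takes $O(S^2)$ additions or subtractions of $O(S\log S)$-bit integers. ∎

**Proof of Theorem 4.2.** By Lemma A.1 and Theorem 3.1, it suffices to give samplers of the stated sizes with law $\Pr_\Phi$, and to check full robustness in (c).

*(a)* Use the form from Lemma A.4, with $m=O(S^2\log S)$ terms. Let $k=\ell+\lceil\log_2m\rceil=O(S)$. Round each $\tau_j$ down to a multiple $\sigma_j$ of $2^{-k}$. Since $g_\tau(x^*)=g_\sigma(x^*)=1$, we have $Z_\tau\ge Z_\sigma\ge1$. So $\lambda=2^\ell/Z_\tau$ satisfies $\lambda m(\tau_j-\sigma_j)\le1$.

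Draw $y\sim P_\sigma$ by Lemma A.2. Draw $x\in\{0,1\}^\ell$ with fair coins, and use Lemma A.3 to accept it with probability $\lambda(g_\tau(x)-g_\sigma(x))$. Output $x$ if it is accepted, and $y$ otherwise. The total probability of rejection is $Z_\sigma/Z_\tau$. So the output equals $z$ with probability
$$\frac{g_\tau(z)-g_\sigma(z)}{Z_\tau}+\frac{Z_\sigma}{Z_\tau}\cdot\frac{g_\sigma(z)}{Z_\sigma}=P_\tau(z).$$
The size is $O(S^3\log S+m(k+1))=O(S^3\log S)$.

*(b)* Scale each factor to have maximum 1, and use the form of size $O(S)$, so that $\tau_j\in[1/R,1]$. Let $k=\lceil\log_2(2mR)\rceil$. Round each $\tau_j$ up to a multiple $\tau'_j$ of $2^{-k}$, and put $\rho_j=\tau_j/\tau'_j$. Then $0\le1-\rho_j\le1/(2m)$, so $\frac12\le g_\rho\le1$ on $\Omega$. Since $g_\tau=g_\rho g_{\tau'}$, the number $\lambda=Z_{\tau'}/Z_\tau$ lies in $[1,2]$, and $P_\tau=\lambda g_\rho P_{\tau'}$.

Draw independent $x,y\sim P_{\tau'}$, using the conjunction of two copies of the test from Lemma A.2. Apply Lemma A.3 with $\sigma=\rho$ and $\sigma'=\mathbf 1$, to get an event of probability $a(x)=\lambda(1-g_\rho(x))$. Output $y$ if this event occurs, and $x$ otherwise. Since $\mathbb E\,a(x)=\lambda-1$, the output equals $z\in\Omega$ with probability
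$$P_{\tau'}(z)(1-a(z))+(\lambda-1)P_{\tau'}(z)=\lambda g_\rho(z)P_{\tau'}(z)=P_\tau(z).$$
The size is $O(S+mk)=O(S\log(SR))$.

*(c)* Apply Lemma A.2 to the unscaled form of size $O(S)$, and output $x$. This sampler has size $O(b+S)$, can be built in polynomial time, and uses no coins. All cpds of the resulting PDG are deterministic. So on $\Delta W$ its score is $-\gamma\mathrm H(\mu)$, for every $\alpha$ and $\beta$. The unique optimum is the uniform distribution on $W$, which is $\Pr_{\mathcal N}$. ∎

### A.4 Eliminating Weights

**Proof of Proposition 4.3.** A rational distribution is a factor graph with one factor, so Theorem 4.2(c) applies. Conversely, let $\mathcal N$ be fully robust. Apply (1) with $\gamma=1$, first with $\alpha=\beta=\mathbf 1$ and then with $\alpha=\beta=2\cdot\mathbf 1$. This gives $p(w)\propto p(w)^2$ on $W$. So $\Pr_{\mathcal N}$ is uniform on $W$, and its marginals are rational. ∎

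**Proof of Theorem 4.4.** Let $\mu\in[\![\mathcal M]\!]^*_\gamma$ with $\gamma>0$. We first show that $\mu$ factors over the edges. This is a factorization counterpart of the Markov property of Richardson, Halpern and De Sa (2023, Theorem 6).

Let $U$ be the set of worlds $w$ with $\mu(w_X,w_Y)>0$ for every edge $X\to Y$. Then $\operatorname{supp}\mu\subseteq U\subseteq W$. Suppose that $\mu(w)=0$ for some $w\in U$, and consider $(1-\epsilon)\mu+\epsilon\delta_w$. Every edge marginal keeps its support, so the edge terms of the score change by $O(\epsilon)$. The term $-\gamma\mathrm H$ changes by $\gamma\epsilon\log\epsilon+O(\epsilon)$. For small $\epsilon$ the score decreases, which is a contradiction.

Thus $\operatorname{supp}\mu=U$. By (2), on $U$ we have
$$\mu(w)\propto\prod_Lp_L(w)^{\beta_L/\gamma}\,\mu_L(w)^{\alpha_L-\beta_L/\gamma}.$$
Define the factor for $L$ by this expression when $\mu(w_X,w_Y)>0$, and as zero otherwise. This exhibits $\mu$ as a factor graph of size at most $s$. The proof of Theorem 4.2(a) gives a balanced PDG of size $O(s^3\log s)$ that represents it.

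Now $[\![\mathcal M]\!]^*$ is a limit of such distributions $\mu_i$. Choose balanced PDGs $\mathcal N_i$ that represent them within the same size bound. Up to renaming added variables and their values, only finitely many graphs, value sets and cpd supports fit this bound. Pass to a subsequence on which these, and hence $K$, are fixed, and on which the cpds converge to some $p$. Every selection for $p$ is a selection for each $\mathcal N_i$, so it has $K$ solutions. The limiting PDG is therefore balanced. Its distribution is $p/K=\lim_i\Pr_{\mathcal N_i}$, whose marginal is $[\![\mathcal M]\!]^*$. ∎

### A.5 The Lower Bound

A *bramble* in $G$ is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas (1993) prove that a graph of treewidth $t$ has a bramble such that every set of at most $t$ vertices misses some member. Fix such a bramble.

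Let $V$ be the set of the $d^n$ settings of $X_1,\dots,X_n$. Treat the factor entries $\theta_{J,z}$ as indeterminates, grouped into one *block* for each scope $J$. For $x\in V$ and nonempty $A\subseteq V$, put
$$\theta^x=\prod_J\theta_{J,x_J},\qquad Q_A=\sum_{x\in A}\theta^x.$$
Thus $\Pr_\theta(A)=Q_A/Q_V$.

Call an irreducible real polynomial *large* if it involves at least two indeterminates and, for some bramble member $C$, it involves the block of every scope that meets $C$. Let $\Lambda(Q)$ be the number of large irreducible factors of $Q$, counted with multiplicity. By unique factorization, $\Lambda$ is additive over products. Also $\Lambda(\theta^x)=0$.

**Lemma A.5.** *For every nonempty $A$, we have $\Lambda(Q_A)\le1$. Equality holds if at most $t$ coordinates are constant on $A$.*

*Proof.* The polynomial $Q_A$ has degree one in each block. So each block occurs in exactly one irreducible factor, counted with multiplicity. Any two bramble members, equal or not, meet a common scope. Two large factors would therefore share a block, which proves the inequality.

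Next, suppose that $x,x'\in A$ differ at coordinate $i$, and that scopes $J$ and $J'$ both contain $i$. We claim that their blocks lie in the same factor. Otherwise, $\theta_{J,x_J}$ and $\theta_{J',x'_{J'}}$ occur in different factors. The factors have disjoint sets of indeterminates, so no cancellation occurs when they are multiplied out. Hence some monomial of $Q_A$ contains both indeterminates. This is impossible, since they assign different values to coordinate $i$.

If at most $t$ coordinates are constant on $A$, some bramble member $C$ contains none of them. Since $C$ is connected, the claim shows that the blocks of all scopes meeting $C$ lie in a single factor. Each such block contributes at least two indeterminates to $Q_A$, so that factor is large. ∎

**Proof of Theorem 4.5.** *Step 1: patterns.* Take $\mathcal M$ and $\mu$ as in the statement, and identify $\operatorname{supp}\mu$ with $V$. Each edge $L:X\to Y$ induces two partitions of $V$, one by the value of $X$ and one by the value of $(X,Y)$. Let $A_L(x)$ and $B_L(x)$ be their respective cells containing $x$. The *pattern* is the finite list of these pairs of partitions, together with the rationals $\alpha_L$. There are only countably many patterns.

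The restriction of $\mathit{IDef}$ to $\Delta V$ depends only on the pattern. Define
$$h_x(\theta)=\log\frac{\theta^x}{Q_V}-\sum_L\alpha_L\log\frac{Q_{B_L(x)}}{Q_{A_L(x)}}.$$
By (2), $(h_x(\theta))_{x\in V}$ is the gradient of $\mathit{IDef}$ at $\Pr_\theta$, up to an additive constant. Moreover,
$$\mathit{IDef}(\Pr\nolimits_\theta)=\sum_x\Pr\nolimits_\theta(x)\,h_x(\theta).\tag{4}$$

Call $\theta$ *critical* for the pattern if $h_x(\theta)$ does not depend on $x$. The scores at $\gamma$ and $\gamma'$ both have constant gradient on $V$ at $\mu$. Subtracting them shows that the given $\theta$ is critical.

*Step 2: the exceptional set.* For a fixed pattern, the critical $\theta$ form the common zero set of finitely many real-analytic functions on the positive orthant. This set either has measure zero or is the whole orthant. Discard the union, over all patterns, of the critical sets of measure zero. If $\theta$ is not discarded, then *every* positive vector is critical for the pattern of $\mathcal M$ and $\mu$.

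*Step 3: a polynomial identity.* For such a pattern, the chain rule shows that $\theta\mapsto\mathit{IDef}(\Pr_\theta)$ has zero derivative everywhere. So it equals a constant $\kappa$. By (4), $h_x(\theta)=\kappa$ for all $x$ and all positive $\theta$. Let $k$ be a common denominator of the $\alpha_L$. Exponentiating gives, for every $x\in V$, the polynomial identity
$$(\theta^x)^k\prod_LQ_{A_L(x)}^{\,k\alpha_L}=e^{k\kappa}\,Q_V^{\,k}\prod_LQ_{B_L(x)}^{\,k\alpha_L}.$$

*Step 4: counting.* By Lemma A.5, $\Lambda(Q_V)=1$. Applying $\Lambda$ to the identity and dividing by $k$ gives
$$\sum_L\alpha_L\Lambda(Q_{A_L(x)})=1+\sum_L\alpha_L\Lambda(Q_{B_L(x)}).$$
The left side is at most $\sum_L\alpha_L$. So $\Lambda(Q_{B_L(x)})=0$ for some edge $L$. By Lemma A.5, at least $t+1$ coordinates are constant on $B_L(x)$, and hence $|B_L(x)|\le d^{\,n-t-1}$.

Thus $V$ is covered by cells $B_L(x)$ of size at most $d^{\,n-t-1}$, and there must be at least $d^{\,t+1}$ of them. Each is determined by an edge together with a pair of source and target values. That pair has positive probability under $\mu\in\Delta W$, so its cpd entry is nonzero. ∎
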